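# Stability Critical Graphs and the Weighted Integrality Gap of Rank Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The defect of a graph is its number of nodes minus twice its stability number. Sewell and Trotter relaxed the stable set polytope $P(G)$ to the polytope $P^\delta(G)$ given by the rank inequalities of the connected stability critical subgraphs of defect at most $\delta$. They showed that this relaxation yields the stability number exactly when $G$ has no isolated nodes and no connected critical subgraph of larger defect. This paper determines, up to a constant factor, how accurate the relaxation is on the same graphs when the nodes carry arbitrary nonnegative weights. It is shown that $P^\delta(G)\subseteq C\log(\delta+2)\,P(G)$ for an absolute constant $C$, however large the graph, and that the logarithm is necessary. Thus, if the rank inequalities of a graph miss its stable set polytope by a large factor $\gamma$, then the graph contains a connected critical subgraph whose defect is exponential in $\gamma$.

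&nbsp;

A stable set meets a node set $U$ in at most $\alpha(G[U])$ nodes. The resulting *rank inequalities* determine the largest size of a stable set, but in general they do not determine the largest weight of one. They are closely tied to the stability critical graphs, those in which deleting any edge increases the stability number. Chvátal [3] proved that every connected critical graph yields a rank facet, and Sewell and Trotter [20] proved that every nontrivial rank facet is spanned by such a graph. This paper shows that the critical subgraphs of a graph also limit how much stronger all the other facets can be.

Sewell and Trotter graded the rank inequalities by defect. This gives relaxations $P^0(G)\supseteq P^1(G)\supseteq\cdots$ of $P(G)$, together with the classes $T^\delta$ of graphs whose connected critical subgraphs all have defect at most $\delta$. The class $T^0$ consists of the bipartite graphs, and $T^1$ consists of the graphs without an even subdivision of $K_4$. They measured the quality of $P^\delta(G)$ by the all-ones objective, and found that there is no gap when $G\in T^\delta$. They also gave a graph in $T^1$ for which a weighted objective does leave a gap. We ask how large the weighted gap can be on $T^\delta$, a question that does not seem to have been considered.

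Two bounds on the gap are available from earlier work. The first is the chromatic number, which is $O(\delta^2)$ on $T^\delta$ by a theorem of Kawarabayashi [13] on subdivisions of complete graphs. No bound on the chromatic number can be smaller than $\delta+2$, since $K_{\delta+2}\in T^\delta$. The second is $O(\log|V|)$, which holds in every graph. It is familiar from the comparison of the fractional chromatic number with the Hall ratio, that is, from the case of points whose coordinates are all equal. In that setting Blumenthal et al. [2] and Dvořák, Ossona de Mendez and Wu [8] showed that the gap is unbounded, and Steiner [21] showed that it can be $(\log|V|)^{1-o(1)}$. Graphs in $T^\delta$, however, can be arbitrarily large.

We prove that the worst gap on $T^\delta$ has order $\log(\delta+2)$. Section 2 states the theorem and gives a short proof of the lower bound. The upper bound is the main contribution. Section 3 constructs critical graphs whose defect is exponential in the size of a small set of hubs. Section 4 uses them to prove the upper bound for graphs in $T^\delta$ whose treewidth is polynomial in $\delta$. Section 5 removes the assumption on treewidth, using known structure theorems for excluded minors.

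## 1 Definitions and Notation

Graphs $G=(V,E)$ are finite and simple. For $U\subseteq V$, we write $G[U]$ for the induced subgraph and $N(U)$ for the set of nodes outside $U$ with a neighbor in $U$. A node set is *connected* if it induces a connected graph. The chromatic number is $\chi(G)$. A path is *odd* or *even* according to its number of edges. An *even subdivision* inserts an even number of nodes into each edge, and so replaces the edges by odd paths. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

For $x,w\in\mathbb R_+^V$, put $x(U)=\sum_{v\in U}x_v$ and $wx(U)=\sum_{v\in U}w_vx_v$. The largest size and the largest weight of a stable subset of $U$ are $\alpha(U)$ and $\alpha_w(U)$. When $U=V$ we also write $\alpha(G)$ and $\alpha_w(G)$.

An edge $e$ is *critical* if $\alpha(G-e)>\alpha(G)$, and a graph is *critical* if all its edges are. Deleting noncritical edges one at a time leads to a spanning critical subgraph with the same stability number, which retains every critical edge of $G$. The *defect* of $G$ is $|V|-2\alpha(G)$. It is nonnegative for connected critical graphs other than $K_1$ (see [16]). For an integer $\delta\ge0$, let $T^\delta$ be the class of graphs having no connected critical subgraph of defect greater than $\delta$. This class is closed under taking subgraphs.

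The *stable set polytope* $P(G)$ is the convex hull of the incidence vectors of stable sets. The relaxation $P^\delta(G)$ consists of the $x\ge0$ such that $x(V(H))\le\alpha(H)$ for every connected critical subgraph $H$ whose defect lies between $0$ and $\delta$. Let

$$R(G)=\{x\in\mathbb R_+^V : x(U)\le\alpha(U)\ \ \forall\,U\subseteq V\}.$$

The *weighted gap* $\gamma(G)$ is the least $\gamma$ with $R(G)\subseteq\gamma P(G)$. Equivalently, it is the least $\gamma$ such that $wx(V)\le\gamma\,\alpha_w(G)$ for all $x\in R(G)$ and all $w\ge0$.

We use standard facts about treewidth. It does not increase under minors or clique-sums. The nodes of a graph of treewidth at most $p$ can be ordered so that each has at most $p$ later neighbors. Such a graph therefore has at most $p|V|$ edges and is $(p+1)$-colorable.

## 2 Rank Inequalities and Weighted Stable Sets

In this section we state the main theorem, treat weights of bounded range, and prove the lower bound. We begin with an observation that is implicit in [20].

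**Lemma 1** *If $G\in T^\delta$ has no isolated nodes, then $P^\delta(G)=R(G)$.*

**Proof.** Clearly $R(G)\subseteq P^\delta(G)$. Let $x\in P^\delta(G)$ and $U\subseteq V$. Take a spanning critical subgraph of $G[U]$ with stability number $\alpha(U)$. Each of its components $H$ satisfies $x(V(H))\le\alpha(H)$. For $H\ne K_1$ this is a defining inequality of $P^\delta(G)$, and for $H=K_1$ it follows from the inequality of an edge of $G$. Summing gives $x(U)\le\alpha(U)$. ∎

The accuracy of $P^\delta(G)$ on $T^\delta$ is thus measured by $\gamma(G)$.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every integer $\delta\ge0$,*

*(i) every $G\in T^\delta$ satisfies $\gamma(G)\le C\log(\delta+2)$, so that if $G$ has no isolated nodes, then*
$$P(G)\subseteq P^\delta(G)\subseteq C\log(\delta+2)\,P(G);$$

*(ii) some $G\in T^\delta$ without isolated nodes satisfies $\gamma(G)\ge c\log(\delta+2)$.*

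Part (i) is proved in Section 5. Its starting point is the following standard estimate, valid in every graph.

**Lemma 3** *Let $x\in R(G)$, and suppose that the weights on $U\subseteq V$ lie in an interval $[\omega,\Lambda\omega]$ with $\omega>0$. Then $wx(U)\le(1+\ln\Lambda)\,\alpha_w(U)$.*

**Proof.** Let $U_t=\{v\in U:w_v\ge t\}$. Then $x(U_t)\le\alpha(U_t)\le\alpha_w(U)/\max\{t,\omega\}$. Integrate over $0\le t\le\Lambda\omega$. ∎

A large gap therefore requires weights on many different scales. The constructions in [2, 8, 21] place one part of the graph on each scale, and Steiner's [21] already gives part (ii) to within a factor $O((\log\log\delta)^3)$. We follow the same idea, with Ramsey graphs as the parts.

Let $f(t)$ be the largest number of nodes in a triangle-free graph with stability number at most $t$. By the theorems of Ajtai, Komlós and Szemerédi [1] and Kim [15], there are $c_1,c_2>0$ with
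$$c_1t^2/\log(2t)\le f(t)\le c_2t^2/\log(2t)\qquad\text{for all integers } t\ge1.$$

**Proof of Theorem 2(ii).** For $1\le t\le a$ we have $\log(2a)/\log(2t)\le1+\log(a/t)\le2\sqrt{a/t}$. Hence, with $c_3=2c_2/c_1$,
$$a\,f(t)/f(a)\le c_3\,t\sqrt{t/a}.\tag{1}$$

Let $L\ge2$. For $j=1,\dots,L$, take a triangle-free graph $G_j$ with $f(2^j)$ nodes and $\alpha(G_j)\le2^j$. Form $G$ from disjoint copies of these graphs by adding all edges between different copies. On $G_j$, put $w_v=2^{-j}$ and $x_v=2^j/f(2^j)$. Every stable set lies within one $G_j$, so $\alpha_w(G)\le1$, while $wx(V)=L$.

Suppose $\alpha(U)=t\ge1$. Then $U$ has at most $f(t)$ nodes in each $G_j$, and (1) gives
$$x(U)\le\sum_{2^j<t}2^j+\sum_{2^j\ge t}c_3\,t\sqrt{t/2^j}\le(2+4c_3)\,t.$$
Thus $x/(2+4c_3)\in R(G)$, and $\gamma(G)\ge L/(2+4c_3)$.

The graph $G$ has $O(4^L)$ nodes, and every graph with at most $\delta$ nodes is in $T^\delta$. This proves (ii) for large $\delta$. For the remaining values, take $G=K_2$ and decrease $c$. ∎

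## 3 Critical Graphs of Exponential Defect

In this section we describe the subgraphs that will certify that a graph is not in $T^\delta$.

To *split* a node $v$, replace it by two nodes $v'$ and $v''$, give each edge at $v$ to one of them, and add a new node adjacent to exactly $v'$ and $v''$. We allow $v'$ or $v''$ to receive no edges. Inserting two nodes into an edge is a special case, so every even subdivision arises by splittings. The operation is classical (see [16]), and we include a proof of the property we need.

**Lemma 4** *If $H\notin T^\delta$ and $H'$ is obtained from $H$ by splittings, then $H'\notin T^\delta$.*

**Proof.** It suffices to treat one splitting, at $v$, with new middle node $u$. Let $F\subseteq H$ be connected and critical with defect greater than $\delta$. Unless both $v'$ and $v''$ receive edges of $F$, the graph $H'$ contains a copy of $F$. So assume that both do. Then $H'$ contains the connected graph $F'$ obtained by splitting $v$ in $F$.

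Splitting raises the stability number of any graph by exactly one. Indeed, a stable set containing $v$ corresponds to one containing both $v'$ and $v''$. A stable set avoiding $v$ can be extended by $u$, and a stable set not containing both $v'$ and $v''$ has at most one of $v',u,v''$. Applying this to $F$ and to each $F-e$ shows that $F'$ has the same defect as $F$, and that the old edges remain critical.

Now choose an edge $vy$ of $F$ that was given to $v''$. A stable set $S$ of size $\alpha(F)+1$ in $F-vy$ contains $v$ and no neighbor of $v$ except $y$. So $(S\setminus\{v\})\cup\{u,v'\}$ is stable in $F'-uv'$, and $uv'$ is critical. By symmetry, so is $uv''$. ∎

Fix $h\ge3$. Let $Q$ consist of the $h$ disjoint cliques
$$\{q_1,v_1\},\quad\{u_2,q_2,v_2\},\ \dots,\ \{u_{h-1},q_{h-1},v_{h-1}\},\quad\{u_h,q_h\}$$
and the edges $v_ju_{j+1}$ for $1\le j<h$. The nodes $q_1,\dots,q_h$ are its *ports*. The graph $Q$ has $3h-2$ nodes and $4h-5$ edges, and $\alpha(Q)=h$. For each $j$, the set
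$$S_j=\{v_1,\dots,v_{j-1},q_j,u_{j+1},\dots,u_h\}$$
is a maximum stable set whose only port is $q_j$. Deleting all the ports leaves a path with stability number $h-1$.

The graph $J_h$ has $2h$ pairwise nonadjacent nodes called *hubs*. For each set $A$ of $h$ hubs, it also has a copy $Q_A$ of $Q$ whose ports are joined to $A$ by a perfect matching.

**Lemma 5** *The graph $J_h$ contains a connected critical subgraph of defect $\binom{2h}{h}(h-2)+2$. In particular, $J_h\notin T^\delta$ whenever $\delta\le2^h$.*

**Proof.** Put $M=\binom{2h}{h}$. If a stable set contains $A$, then it has at most $h-1$ nodes in $Q_A$. So a stable set with $i$ hubs has size at most
$$i+Mh-\binom ih\le Mh+h-1.$$
On the other hand, if $I$ is a set of hubs and $A\not\subseteq I$, then some $S_j$ in $Q_A$ has no neighbor in $I$. Taking $|I|=h-1$ gives $\alpha(J_h)=Mh+h-1$.

We next show that three kinds of edges at $Q_A$ are critical. In each case we specify a set $I$ of hubs and a subset of $Q_A$. In every other copy of $Q$ we take a set $S_j$ with no neighbor in $I$.

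- For the edge joining $q_j$ to its hub, take $I=A$ and $S_j$.
- For $v_ju_{j+1}$, take $I=A$ and $\{v_1,\dots,v_j,u_{j+1},\dots,u_h\}$.
- For $q_ju_j$ or $q_jv_j$, let $I$ consist of $h-1$ hubs outside $A$, and take all the ports together with $u_j$ or $v_j$, respectively.

Each resulting set has $Mh+h$ nodes and spans only the edge in question, so that edge is critical.

These edges form a connected spanning subgraph of $J_h$. Deleting noncritical edges one at a time therefore leaves a connected critical graph. Its defect is $2h+M(3h-2)-2(Mh+h-1)=M(h-2)+2$. Finally, $M\ge2^h$. ∎

## 4 Graphs of Bounded Treewidth

In this section we prove that $\gamma(G)=O(\log(\delta+p+2))$ for graphs in $T^\delta$ of treewidth at most $p$. Lemma 3 handles weights within a range polynomial in $\delta+p$, so the difficulty lies in the interaction between heavy nodes and much lighter ones. If many light subgraphs of large chromatic number are well attached to the heavy nodes, we will find a splitting of $J_h$. If there are few, we will destroy them by deleting nodes of negligible weight.

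Fix integers $\delta,p\ge0$, and put
$$h=\lceil3\log(\delta+p+2)\rceil,\qquad r=8h,\qquad\kappa=300h,\qquad\theta=p+2^{1026r}.$$
Then $h\ge3$, $\delta\le2^h$, $p+1\le2^{r/12}$ and $\log\theta=O(h)$.

We need three known results. The first is a weak form of a theorem of Nguyen [17], which refines one of Girão and Narayanan [10]. The second is from [14] (see also [12, Theorem 3]), and the third is from [19].

**Theorem 6 (Nguyen)** *If $k\ge1$ and $\chi(G)\ge4k$, then $G$ has a $k$-connected subgraph with chromatic number at least $\chi(G)-2k$.*

**Theorem 7 (Kawarabayashi and Reed)** *Suppose $G$ is $50k$-connected and cannot be made bipartite by deleting $4k-4$ nodes. Then any $k$ disjoint pairs of nodes can be joined by $k$ disjoint paths, with the parity of each path prescribed.*

**Lemma 8 (Robertson and Seymour)** *Let $\mathcal F$ be a family of connected node sets in a graph of treewidth at most $p$. If $\mathcal F$ does not have $k$ pairwise disjoint members, then some set of at most $(p+1)(k-1)$ nodes meets every member.*

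Let $X\subseteq V$. A *cluster on $X$* consists of a *core* and $r$ *legs*. The core is a $\kappa$-connected subgraph $F$ of $G-X$ with $\chi(F)\ge\kappa$. The legs are disjoint paths from $F$ to $X$, each having only its first node in $F$ and only its last node in $X$. These last nodes are the *feet*. All other nodes of the cluster form its *body*, which is a connected subset of $V\setminus X$.

**Lemma 9** *In any cluster,*

*(i) every two feet are joined by an even path whose interior lies in the body;*

*(ii) for every set $A$ of $h$ feet, the cluster contains an even subdivision of the graph formed by $Q$ and a perfect matching from its ports to $A$, in which all nodes outside $A$ lie in the body.*

**Proof.** For (i), use Theorem 7 to join the first nodes of the two legs by a path of the required parity in the core $F$.

For (ii), keep only the $h$ legs ending in $A$. Represent the nodes of $Q$ by distinct nodes of $F$. For each of these, choose one neighbor in $F$ for each incident edge, counting the matching edges. At most three neighbors are needed for each node. Together with the first nodes of the legs, at most $13h$ nodes are involved. Since $F$ has minimum degree at least $\kappa$, they can all be chosen distinct.

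Delete from $F$ the representatives of the nodes of $Q$. What remains is $297h$-connected and has chromatic number at least $297h$, so Theorem 7 applies with $k=5h-5$. For each edge of $Q$, join the two neighbors chosen for it. For each matching edge, join the neighbor chosen for it to the first node of the appropriate leg. Prescribe the parities so that every edge is represented by an odd path. ∎

To assemble $J_h$ we need many clusters attached to the same hubs, whereas different clusters may have different feet. The next lemma merges feet into common hubs. It is a contraction argument in the spirit of Mader's proof that dense graphs have large complete minors. What matters is that it loses only a constant factor in $r$, and only a factor $2^{O(r)}$ in the number of clusters.

**Lemma 10** *Let $\Gamma$ be a graph with at most $2^{r/12}$ nodes, and let $A_1,\dots,A_m$ be cliques of size $r$ in $\Gamma$, not necessarily distinct, where $m\ge1$. Then there are $r/4$ disjoint connected node sets such that, for at least $2^{-1025r}m$ indices $i$, the clique $A_i$ meets all of them.*

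**Proof.** We maintain a family $\mathcal B$ of disjoint connected sets, beginning with all the singletons. Let $t_i\le r$ be the number of members that meet $A_i$, and put
$$\Phi=\sum_i2^{t_i},\qquad\lambda=|\mathcal B|/r.$$
Initially $\Phi=2^rm$.

For distinct $U,U'\in\mathcal B$, let $\mu(U)$ be the sum of $2^{t_i}$ over the $A_i$ that meet $U$, and let $\mu(U,U')$ be the sum over those that meet both. Call $U'$ a *partner* of $U$ if $\mu(U,U')>0$. In that case $U\cup U'$ is connected, because the $A_i$ are cliques.

Suppose $\lambda>1024$. Since $\sum_U\mu(U)\le r\Phi$, we can choose $U$ with $\mu(U)\le\Phi/\lambda$. Perform the first of the following steps that applies.

(a) If $\mu(U)\le\lambda^{-3/2}\Phi$, discard $U$.

(b) If $U$ has at least $(r-1)\sqrt\lambda$ partners, merge it with a partner $U'$ satisfying $\mu(U,U')\le\lambda^{-3/2}\Phi$. One exists because $\sum_{U'}\mu(U,U')\le(r-1)\mu(U)$.

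(c) Otherwise, discard everything except $U$ and its partners.

Each step decreases $|\mathcal B|$. Repeat until $\lambda\le1024$.

Step (c) preserves $t_i$ whenever $A_i$ meets $U$. Since (a) did not apply, it multiplies $\Phi$ by at least $\lambda^{-3/2}$. It also replaces $\lambda$ by a number at most $\sqrt\lambda$. If $\lambda_0\le2^{r/12}$ is the initial value of $\lambda$, then all steps of this kind together multiply $\Phi$ by at least
$$\lambda_0^{-\frac32(1+\frac12+\frac14+\cdots)}=\lambda_0^{-3}\ge2^{-r/4}.$$

Steps (a) and (b) multiply $\Phi$ by at least $1-\lambda^{-3/2}$, and they occur at distinct values of $N=|\mathcal B|$. We have $1-y\ge4^{-y}$ for $0\le y\le\frac12$, and
$$\sum_{N>1024r}(r/N)^{3/2}\le r/16.$$
So these steps together multiply $\Phi$ by at least $2^{-r/8}$.

At the end, therefore, $\Phi\ge2^{r/2}m$. The indices with $t_i<r/4$ contribute at most $2^{r/4}m$ in total, and every other index contributes at most $2^r$. Hence at least $2^{-r}m$ indices have $t_i\ge r/4$. Since $\mathcal B$ now has at most $2^{1024r}$ subfamilies, at least $2^{-1025r}m$ of these cliques meet exactly the same members of $\mathcal B$. Choose $r/4$ of those members. ∎

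**Theorem 11** *Suppose $G\in T^\delta$ has treewidth at most $p$. For every $X\subseteq V$ there is a set $Z(X)\subseteq V\setminus X$ of at most $(p+1)\theta|X|$ nodes that meets the body of every cluster on $X$.*

**Proof.** We may assume $X\neq\emptyset$. By Lemma 8, it suffices to show that there are not $\theta|X|$ clusters on $X$ with pairwise disjoint bodies. Suppose there are.

We first confine the feet to a small set, by a device also used in [18]. Consider the clusters in turn. Assign to each one, if possible, a pair of its feet that has not yet been assigned. Let $\Gamma$ be the graph on $X$ whose edges are the assigned pairs. The bodies are disjoint and connected, so $\Gamma$ is a minor of $G$ and has treewidth at most $p$. Hence at most $p|X|$ clusters are assigned a pair, and at least $2^{1026r}|X|$ are not. The feet of each unassigned cluster form a clique in $\Gamma$.

Order $X$ so that each node has at most $p$ later neighbors in $\Gamma$. Some node is the first foot of at least $2^{1026r}$ unassigned clusters. All feet of these clusters lie in a set of at most $p+1\le2^{r/12}$ nodes. Apply Lemma 10 to the subgraph of $\Gamma$ induced by this set. We obtain disjoint sets $U_1,\dots,U_{2h}$, each connected in $\Gamma$, and at least $2^r\ge\binom{2h}{h}$ unassigned clusters having a foot in every $U_i$.

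Take a spanning tree of each $\Gamma[U_i]$. Using Lemma 9(i), replace each of its edges by an even path through the cluster to which that edge was assigned. This gives $2h$ disjoint trees in $G$. Next, for each $h$-subset $I$ of $\{1,\dots,2h\}$, take a different one of the unassigned clusters just found. Choose one of its feet in each $U_i$ with $i\in I$, and apply Lemma 9(ii) to these feet.

The union of all these subgraphs arises from $J_h$ by splittings. To see this, split the $i$th hub once for each edge of the spanning tree of $\Gamma[U_i]$, and then take an even subdivision. Lemmas 4 and 5 now contradict $G\in T^\delta$. ∎

Once the clusters are destroyed, the chromatic numbers of different scales no longer accumulate.

**Lemma 12** *Suppose $G\in T^\delta$ has treewidth at most $p$. Let $B_1,\dots,B_m$ partition $V$, with $\chi(G[B_j])\le a$ for all $j$. Put $X_i=B_1\cup\dots\cup B_i$ and $Z=\bigcup_iZ(X_i)$. Then $\chi(G-Z)\le a+3r+4\kappa$.*

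**Proof.** Suppose not. By Theorem 6, $G-Z$ has an $r$-connected subgraph $H$ with $\chi(H)>a+r+4\kappa$. Let $i$ be least such that $H$ has at least $r$ nodes in $X_i$. Fewer than $r$ of those nodes lie outside $B_i$, so they can all be colored with $a+r$ colors. Thus $\chi(H-X_i)>4\kappa$.

By Theorem 6 again, $H-X_i$ has a $\kappa$-connected subgraph $F$ with $\chi(F)\ge\kappa$. Menger's theorem gives $r$ disjoint paths in $H$ from $V(F)$ to $V(H)\cap X_i$, with no interior nodes in either set. Together with $F$ they form a cluster on $X_i$ whose body avoids $Z(X_i)$, a contradiction. ∎

**Theorem 13** *If $G\in T^\delta$ has treewidth at most $p$, then $\gamma(G)\le C_0\log(\delta+p+2)$, where $C_0$ is an absolute constant.*

**Proof.** Let $x\in R(G)$ and $w\ge0$. After deleting nodes of weight zero and rescaling, we may assume $0<w_v\le1$ for all $v$. Put
$$\Lambda=2(p+1)^2\theta,\qquad a=\lceil1+\ln\Lambda\rceil,\qquad V_j=\{v:\Lambda^{-j-1}<w_v\le\Lambda^{-j}\}\quad(j\ge0).$$

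From $V_j$ remove $a$ stable sets in succession, each of maximum weight among the nodes that remain. Let $B_j$ be their union. Each of them weighs at least $\alpha_w(V_j\setminus B_j)$, so Lemma 3 gives
$$wx(V_j\setminus B_j)\le a\,\alpha_w(V_j\setminus B_j)\le w(B_j).$$
Since $x_v\le1$ for all $v$, it follows that
$$wx(V)\le2\sum_jw(B_j).\tag{2}$$

Let $W$ be the union of the $B_j$ with $j$ even. Apply Lemma 12 to $G[W]$ with the partition $B_0,B_2,B_4,\dots$. For even $i$, write $X_i=B_0\cup B_2\cup\dots\cup B_i$. Because the odd scales have been omitted, every node of $Z(X_i)\subseteq W\setminus X_i$ weighs at most $\Lambda^{-i-2}$. A node $v\in B_j$ belongs to $X_i$ only if $i\ge j$, and
$$\sum_{i\ge j}\Lambda^{-i-2}\le2\Lambda^{-j-2}\le2w_v/\Lambda.$$
Consequently,
$$w(Z)\le(p+1)\theta\sum_{i\text{ even}}|X_i|\,\Lambda^{-i-2}\le\frac{2(p+1)\theta}{\Lambda}\,w(W)=\frac{w(W)}{p+1}\le\alpha_w(G),$$
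where the last step uses $\chi(G)\le p+1$. By Lemma 12, $W\setminus Z$ is a union of $a+3r+4\kappa$ stable sets. Hence
$$w(W)\le(a+3r+4\kappa+1)\,\alpha_w(G).$$

The same argument applies to the odd values of $j$. By (2), we obtain $wx(V)\le4(a+3r+4\kappa+1)\,\alpha_w(G)$. Each of $a$, $r$ and $\kappa$ is $O(h)$, and the theorem follows. ∎

## 5 Graphs without Critical Subgraphs of Large Defect

In this section we partition every graph in $T^\delta$ into four induced subgraphs whose treewidth is polynomial in $\delta$, and deduce Theorem 2(i).

Partitions into two parts of bounded treewidth were obtained by DeVos et al. [6] for graphs excluding a minor, and by Demaine, Hajiaghayi and Kawarabayashi [5] for graphs excluding an odd minor. We follow their approach, but give the argument because we need polynomial bounds.

A *$K_s$-model* is a family of $s$ disjoint connected node sets, called *branch sets*, with an edge between every two. An *odd $K_\ell$-model* consists of $\ell$ disjoint trees and a 2-coloring of their nodes that is proper on each tree, such that every two trees are joined by a monochromatic edge.

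**Lemma 14** *There is an integer $\ell=O((\delta+2)^2)$ such that no graph in $T^\delta$ has an odd $K_\ell$-model.*

**Proof.** The graph $K_{\delta+3}$ is critical and has defect $\delta+1$. A node of degree $d\ge4$ can be split into nodes of degrees $3$ and $d-1$. Repeating this gives a graph $F$ of maximum degree at most three with $O((\delta+2)^2)$ nodes. Put $\ell=|V(F)|+3|E(F)|$. By Lemma 4, it suffices to find an even subdivision of $F$ in any graph with an odd $K_\ell$-model.

Allocate one tree $T_v$ to each node $v$ of $F$, and three trees $T_{e,u},T_{e,v},T_e$ to each edge $e=uv$. Fix a monochromatic edge between every two trees. At most three of these edges lead from $T_v$ to the trees $T_{e,v}$. So there is a node $c_v$ of $T_v$ from which paths run through $T_v$ and along these edges, sharing only $c_v$.

For $e=uv$, complete the two corresponding paths to a path from $c_u$ to $c_v$. We may pass from $T_{e,u}$ to $T_{e,v}$ either directly or through $T_e$. The two choices use three and four monochromatic edges, respectively. The parity of the number of other edges is fixed by the colors of $c_u$ and $c_v$. Hence one choice gives an odd path, and we take it. ∎

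We use the following two theorems, from [9] and [4]. The first is stated with a weaker bound on $s$ than the original.

**Theorem 15 (Geelen, Gerards, Reed, Seymour and Vetta)** *There is a constant $c_4$ with the following property. Suppose $G$ has no odd $K_\ell$-model, but has a $K_s$-model with $s\ge c_4\ell^2$. Then there are a set $Z$ of at most $8\ell$ nodes and a bipartite block of $G-Z$ that meets every branch set disjoint from $Z$.*

A *separation* is a pair $(A,A')$ with $A\cup A'=V$ and no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$.

**Theorem 16 (Cygan et al.)** *For every $k\ge1$, every graph has a tree-decomposition in which adjacent bags share at most $k$ nodes, and each bag $\beta$ satisfies $\min\{|A\cap\beta|,|A'\cap\beta|\}\le k$ for every separation $(A,A')$ of order at most $k$.*

**Lemma 17** *If $G$ has no odd $K_\ell$-model, then $V$ can be partitioned into two sets, neither of which contains a $K_s$-model, where $s=O(\ell^2)$.*

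**Proof.** Put $z=8\ell$, $k=2z+2$, $s_0=\max\{\lceil c_4\ell^2\rceil,2k+1\}$ and $s=s_0+k$. We color the nodes with two colors, a few at a time. A model is *monochromatic* if all its nodes have the same color.

*Claim.* Let $D\subseteq V$ be nonempty with $|N(D)|\le k$. Then there are a nonempty $S\subseteq D$ and a 2-coloring of $S$ such that

(a) every component of $G[D\setminus S]$ has at most $k$ neighbors in $G$;

(b) however the coloring is extended to $D$, every monochromatic $K_{s_0}$-model in $D$ has a branch set disjoint from $S$.

To prove the claim, let $G'=G[D\cup N(D)]$. If $G'$ has at most $k$ nodes, take $S=D$. Otherwise, extend $N(D)$ to a set $Y$ of exactly $k+1$ nodes of $G'$. We will choose $\beta$ with $Y\subseteq\beta\subseteq V(G')$ and put $S=\beta\cap D$. Then $S\ne\emptyset$, and the components of $G[D\setminus S]$ are those of $G'-\beta$. Recall that if $B$ is a block of a graph, then every path between two nodes of $B$ stays in $B$. Also, each component left by deleting $B$ has at most one neighbor in $B$.

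*Case 1: There are a set $Z$ of at most $z$ nodes and a bipartite block $B$ of $G'-Z$ such that every component of $G'-Z-V(B)$ has at most $k-z-1$ nodes of $Y$.*

Let $\beta=Y\cup Z\cup V(B)$. Color $S\cap V(B)$ according to the bipartition of $B$, and color the rest of $S$ arbitrarily. A component of $G'-\beta$ lies in some component $H$ of $G'-Z-V(B)$. Apart from at most one node of $B$, its neighbors lie in $Z\cup(Y\cap V(H))$. This gives (a).

Suppose that every branch set of a monochromatic $K_{s_0}$-model in $D$ meets $S$. Since $s_0\ge|Y|+z+2$, two branch sets avoid $Y\cup Z$, and so both meet $B$. Their union contains a path of $G'-Z$ between two distinct nodes of $B$. This path lies in $B$ and is monochromatic, which is impossible. This gives (b).

*Case 2: There are no such $Z$ and $B$.*

Form $G^+$ from $G'$ by making $Y$ a clique. Apply Theorem 16 to $G^+$, and let $\beta$ be a bag containing $Y$. The neighbors of any component of $G'-\beta$ lie in the intersection of $\beta$ with one adjacent bag, so (a) holds. Color $S$ arbitrarily.

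Consider any $K_{s_0}$-model in $D$. Apply Theorem 15 in $G'$ to obtain a set $Z$ and a block $B$. Since Case 1 fails, some component $H$ of $G'-Z-V(B)$ has at least $k-z$ nodes of $Y$. Let $W$ consist of $Z$, the set $Y\setminus V(H)$, and the neighbor of $H$ in $B$ if there is one. Then $|W|\le2z+2=k$, and
$$\bigl(V(H)\cup W,\ V(G')\setminus V(H)\bigr)$$
is a separation of $G^+$ of order $|W|$. Its first side contains $Y$, and hence more than $k$ nodes of $\beta$. So at most $k$ nodes of $\beta$ lie outside $H$.

At least $s_0-k>k$ branch sets avoid $W$. Each of them is connected and meets $B$, so it lies entirely outside $H$. One of them therefore avoids $\beta$. This gives (b) and proves the claim.

Apply the claim to $D=V$, and then recursively to the components of the uncolored part, until all nodes are colored. Suppose there is a monochromatic $K_s$-model. Among the sets $D$ arising in the recursion, choose a minimal one that contains a whole branch set. Every other branch set is adjacent to this one, so it either meets $N(D)$ or lies in $D$. Thus at least $s-k=s_0$ branch sets lie in $D$. By (b), one of them lies in a component of $G[D\setminus S]$, contrary to the choice of $D$. ∎

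For ordinary minors we use the polynomial form of the graph minor structure theorem [11], together with a result of [7]. A graph is *$q$-almost-embeddable* if, after at most $q$ *apex* nodes are deleted, it consists of a graph embedded in a surface of Euler genus at most $q$ and at most $q$ vortices of width at most $q$. We use this notion only through the next two statements.

**Theorem 18 (Gorsky, Seweryn and Wiederrecht)** *Every graph with no $K_s$-model, $s\ge5$, can be obtained by clique-sums from $q$-almost-embeddable graphs, where $q=s^{O(1)}$.*

**Theorem 19 (Dujmović, Morin and Wood)** *The nodes of a $q$-almost-embeddable graph without apex nodes can be partitioned into layers $L_0,L_1,\dots$, each inducing treewidth $O(q^2)$, so that every edge lies within a layer or joins consecutive layers.*

**Theorem 20** *The nodes of every $G\in T^\delta$ can be partitioned into four sets, each inducing a graph of treewidth $(\delta+2)^{O(1)}$.*

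**Proof.** By Lemmas 14 and 17, it suffices to partition a graph with no $K_s$-model into two parts of treewidth $s^{O(1)}$.

Consider one of the summands given by Theorem 18. Color the layers of Theorem 19 alternately, and color the apex nodes arbitrarily. Both color classes have treewidth at most some $b=O(q^2)$. In particular, every clique of the summand has at most $2b+2$ nodes.

Now glue the summands together one at a time, so that each meets the union of its predecessors in a clique. Postpone any edge deletions to the end. Recolor that clique in the new summand to agree with the colors already given. This raises the treewidth of each color class of the summand by at most $2b+2$. Each final color class is obtained by clique-sums from graphs of treewidth at most $3b+2$, and so has treewidth at most $3b+2$. ∎

**Proof of Theorem 2(i).** Let $U_1,\dots,U_4$ be the sets given by Theorem 20, and let $p=(\delta+2)^{O(1)}$ bound the treewidths they induce. If $x\in R(G)$, then its restriction to $U_i$ lies in $R(G[U_i])$. For every $w\ge0$, Theorem 13 gives
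$$wx(V)=\sum_{i=1}^4wx(U_i)\le4C_0\log(\delta+p+2)\,\alpha_w(G)\le C\log(\delta+2)\,\alpha_w(G)$$
for a suitable absolute constant $C$. The statement about $P^\delta(G)$ follows from Lemma 1. ∎

## 6 Final Remarks

Theorem 2 can be read as a statement about arbitrary graphs. If $G$ has an edge, then it contains a connected critical subgraph of defect at least $2^{\gamma(G)/C}-2$. By Chvátal's theorem [3], the rank inequality of that subgraph is a facet of the subgraph's own stable set polytope. So a facet of $P(G)$ can be much stronger than all rank inequalities only if some subgraph has a rank facet of exponentially large defect.

The theorem also shows that the fractional chromatic number $\chi_f(G)=\max_w w(V)/\alpha_w(G)$ of a graph in $T^\delta$ is nearly determined by its small subgraphs.

**Corollary 21** *Let $G\in T^\delta$ and $\rho\ge3$. If $|U|\le\rho\,\alpha(U)$ for every set $U$ of at most $3\delta$ nodes, then $\chi_f(G)\le C\rho\log(\delta+2)$.*

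**Proof.** Let $H$ be a connected critical subgraph of $G$. If $|V(H)|>3\alpha(H)$, then $|V(H)|<3(|V(H)|-2\alpha(H))\le3\delta$, and the hypothesis applies to $V(H)$. So $|V(H)|\le\rho\,\alpha(H)$ in every case. Summing over components as in Lemma 1 shows that the vector with all coordinates $1/\rho$ lies in $R(G)$. Now apply Theorem 2(i). ∎

We have made no attempt to optimize $C$, and the value our proof gives is very large. In particular, the theorem gives no useful numerical bound for small $\delta$. The first open case is the exact worst weighted gap of the edge and odd cycle relaxation on graphs without an even subdivision of $K_4$. The example in [20] shows that it exceeds one.

It would also be of interest to prove Theorem 2(i) without the graph minor structure theorem. That theorem enters only through Theorem 20, and any other partition of the graphs in $T^\delta$ into a bounded number of parts of polynomial treewidth would serve as well.
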